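# The Price of Limited Information in Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active sequential testing of $J$ hypotheses with noisy binary actions, when only a lower bound $(1+\Delta_w)/2$ on the accuracy of each action $w$ is known. Cecchi and Hegde gave a policy for this model whose expected sample size has the optimal order $\log(1/\delta)$ in the error probability $\delta$. Their upper and lower bounds differ by a factor polynomial in $J$. We give a policy that attains the exact worst-case coefficient of $\log(1/\delta)$ with a bounded remainder. On every instance and for every $\delta\le1/4$, the same policy is within a factor $O(\min\{1/\Delta,\ \log J/\log\log J\})$ of the optimal sample size for accuracies known to equal their lower bounds, where $\Delta=\min_w\Delta_w$. We prove that this factor is optimal, up to an absolute constant, for all $J$ and $\Delta$.

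## 1 Introduction

In active hypothesis testing, introduced by Chernoff [2], a decision maker chooses experiments one at a time until one of $J$ hypotheses can be declared true with error probability at most $\delta$. Most of the theory takes the law of each experiment as given. In crowdsourcing or diagnostics, however, one often knows only what a worker or a test should answer under each hypothesis, and a minimum level of reliability.

Cecchi and Hegde [1] formalized this situation. Each action asks whether the true hypothesis belongs to a known set. The answer is correct with an unknown probability, which may depend on the hypothesis and is at least the known *quality* of the action. The excess of accuracy over quality is the *slack*. We call the system without slack *nominal*.

The main theorem of [1] states that their Incomplete-Bayesian Adaptive Gradient (IBAG) policy uses at most $K_1^u\log(1/\delta)+K_0^u$ samples on average. This matches their lower bound in order as $\delta\to0$ on a fixed instance. Two questions remain. What is the best coefficient of $\log(1/\delta)$? And how closely can a policy with limited information match the nominal optimum when $J$ is large and $\delta$ is arbitrary? We answer both.

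### 1.1 Related work

For known outcome laws, first-order optimal policies are given in [2, 3, 4]. Second-order efficiency is studied, under further conditions, in [5, 6]. For composite hypotheses, Deshmukh, Bhashyam and Veeravalli [7] obtain first-order optimality in exponential families, and Degenne and Serré [8] determine first-order rates in much greater generality. These composite results fix the instance and leave a remainder $o(\log(1/\delta))$.

The dependence on $J$ is studied in noisy generalized binary search, under geometric conditions in [9] and with known noise in [10]. For general instances with known laws, Gan, Jia and Li [11] give approximation algorithms that remove the noise by repeating each action. Repetition also works in the presence of slack, but its overhead grows with the size of the instance.

Our comparison of the two systems is a comparison of bounded (Massart) noise with noise of an exactly known rate. Noisy decision trees have been studied under several such noise models [12, 13]. In community detection, Moitra, Perry and Wein [14] showed that seemingly helpful changes to the data can make inference harder. We are not aware of an earlier tight comparison for hypothesis identification.

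We borrow several tools.

- Alternating a search phase with a confirmation phase is a classical idea; see, for example, Yamamoto and Itoh [15].
- Our exact simulation uses the power-series approach to Bernoulli factories [16] and Huber's linear factory [17].
- Our approximate simulation combines weighted majority [18] with random label requests [19], issued at a self-exciting rate as in a Hawkes process [20].
- Our hard instance adapts the approximate-index construction of Ben-David and Blais [22], which builds on [21]. We compress it with a random codebook, in the spirit of Wyner's soft covering [23].

**Our contribution.** First, we replace the upper bound of [1, Theorem 2] by one that is optimal up to an additive term bounded in $\delta$, under each hypothesis and in the worst case over the slack. Second, we show that the same policy is within a factor $O(\min\{1/\Delta,\log J/\log\log J\})$ of the nominal optimum (Theorem 1). For qualities bounded away from $1/2$, this factor is a constant that does not depend on the hypotheses, the actions or $\delta$. Third, we show that no policy can guarantee a factor of smaller order (Theorem 2). Complete proofs are in the supplementary material.

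## 2 Model

There are $J\ge2$ hypotheses, forming a set $\mathcal J$, and a finite set $\mathcal W$ of actions. Action $w$ has a *principal set* $\mathcal J_w\subseteq\mathcal J$. Put $g_{w,j}=1$ if $j\in\mathcal J_w$, and $g_{w,j}=-1$ otherwise. Under hypothesis $j$, a sample of $w$ equals $g_{w,j}$ with probability $q_{w,j}$ and $-g_{w,j}$ otherwise, independently of the past. We keep the two assumptions of [1].

**Assumption 1.** *The principal sets and the qualities $\alpha_w\in(1/2,1)$ are known. The matrix $q$ is unknown and satisfies $\alpha_w\le q_{w,j}\le1$.*

**Assumption 2.** *For all $j\ne k$, the set $\mathcal W_{j,k}=\{w:g_{w,j}\ne g_{w,k}\}$ is nonempty.*

Logarithms are natural unless a base is shown. We write
$$\Delta_w=2\alpha_w-1,\qquad \Delta=\min_w\Delta_w,\qquad r_w=\frac{1-\Delta_w}{1+\Delta_w},\qquad \ell_w=\log\frac1{r_w}\ge2\Delta_w .$$

A policy selects actions adaptively, possibly at random, stops after $T$ samples, and outputs $\hat j$. Its law is $\mathbb P_{j,q}$. In the nominal system, where $q_{w,j}=\alpha_w$, we write $\mathbb P_j$.

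Throughout, $0<\delta\le1/4$. A policy is *$\delta$-correct* if, for all $j$ and $q$, it stops almost surely and $\mathbb P_{j,q}\{\hat j\ne j\}\le\delta$. It is *nominally $\delta$-correct* if this holds in the nominal system. The two optimal sample sizes are
$$N^{\rm lim}(\delta)=\inf_{\delta\text{-correct}}\ \sup_{j,q}\mathbb E_{j,q}[T],\qquad N(\delta)=\inf_{\text{nominally }\delta\text{-correct}}\ \max_j\mathbb E_j[T].$$
Clearly $N(\delta)\le N^{\rm lim}(\delta)<\infty$. We abbreviate $N_0=N(1/4)$, so that $N_0\le N(\delta)$. The factor that governs the comparison is
$$\Pi=\Pi(J,\Delta)=\min\Big\{\frac1\Delta,\ \frac{L}{\log L}\Big\},\qquad L=\log(8J). \tag{1}$$
Since $L>e$, we have $\Pi\ge1$, and $\Pi$ is nondecreasing in $J$ and in $1/\Delta$.

## 3 The confirmation rule

We first describe how a candidate hypothesis is checked. A *confirmation* of $(w,h)$, where $h\in\{-1,1\}$, samples $w$ until the answers equal to $h$ outnumber the others by one. Slack can only improve this procedure.

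**Lemma 1.** *Under $\mathbb P_{j,q}$, a confirmation of $(w,g_{w,j})$ has mean length at most $1/\Delta_w$. A confirmation of $(w,-g_{w,j})$ ends with probability at most $r_w$.*

A *test* for candidate $k$ draws a random vector $m$ of nonnegative integers, without using any samples. It then performs $m_w$ confirmations of $(w,g_{w,k})$ for each $w$. The test is *passed* if all of them end.

The *cost* of the test is $\sum_w\mathbb E[m_w]/\Delta_w$. By Lemma 1, the cost bounds the mean length when $k$ is true. When $j\ne k$ is true, for every $q$,
$$\mathbb P_{j,q}\{\text{the test is passed}\}\le\mathbb E\prod_{w\in\mathcal W_{j,k}}r_w^{m_w}. \tag{2}$$

The next lemma shows that checking a candidate costs at most a constant multiple of the nominal optimum. The vector $m$ is obtained by simulating a nominal policy offline.

**Lemma 2.** *Every $k$ has a test of cost at most $22N(\delta)$ that is passed with probability at most $\delta$ under every $j\ne k$ and every $q$.*

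### 3.1 A lower bound on the sample size

The cheapest fractional allocation of confirmations for hypothesis $j$ has value
$$\tau_j=\min\Big\{\sum_w\frac{x_w}{\Delta_w}\ :\ x\ge0,\ \sum_{w\in\mathcal W_{j,k}}\ell_wx_w\ge1\ \text{ for all }k\ne j\Big\}. \tag{3}$$
Put $\tau=\max_j\tau_j$. The number $1/\tau_j$ is Chernoff's information rate for the nominal system, and the following bound is the classical one [2, 24].

**Proposition 1.** *Every nominally $\delta$-correct policy, and hence every $\delta$-correct policy, satisfies*
$$\mathbb E_j[T]\ge\tau_j\log\frac1\delta-\tau_j\qquad\text{for all }j.$$
*Moreover, $\tau\log(1/\delta)\le3N(\delta)$, $\tau\le2N_0$ and $N_0\ge1/2$.*

## 4 Search and Confirm: the policy

### 4.1 A simulation-based search

A *search of cost $H$* is a procedure that, for all $j$ and $q$, returns the true hypothesis with probability at least $1/2$ and uses at most $H$ samples on average.

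We build searches from a nominal policy. Take a nominally $1/4$-correct policy with $\max_j\mathbb E_j[T]\le2N_0$. Truncate or pad it to exactly $B=\lceil8N_0\rceil\le10N_0$ steps, and call the result $\pi$. By Markov's inequality, $\pi$ succeeds with probability at least $1/2$ under every nominal hypothesis. It has no guarantee when there is slack, so we simulate nominal answers for it.

**Exact simulation.** Although the slack is unknown, it can be removed exactly.

**Lemma 3.** *For each $w$ there is a procedure, depending only on $\Delta_w$, that under every $\mathbb P_{j,q}$ returns a sign with mean exactly $g_{w,j}\Delta_w$. It uses at most $400/\Delta_w$ samples of $w$ on average.*

Answering each request of $\pi$ by Lemma 3 gives a search of cost $400B/\Delta$.

**Audited simulation.** For very small $\Delta_w$, exact simulation is too expensive. We then invent the answer from a predicted label, and only occasionally check the prediction. Set
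$$\lambda=\log L,\quad a=700,\quad \kappa=\lceil9L^{1/4}\rceil,\quad \bar M=\lceil104L\rceil,\quad \gamma=\frac\lambda B,\quad S=\Big\lceil\frac{12a}\gamma\Big\rceil .$$
Call $w$ *weak* if $a\bar M\Delta_w^2\le1$, and *strong* otherwise.

Start with weights $\nu_k=1$ for $k\in\mathcal J$. Run $\pi$ a total of $\kappa$ times, with fresh internal randomness each time, and number all its requests $t=1,\dots,\kappa B$. Let $\xi_t\in\{0,1\}$ indicate an *alarm* at step $t$, as defined below, and put
$$Z_t=1+\sum_{s<t}\xi_s\,e^{-\gamma(t-s)}. \tag{4}$$
Neither the weights nor $Z_t$ are reset between runs. A request for $w$ at step $t$ is handled as follows.

1. If $w$ is strong, answer by Lemma 3. There is no alarm, and the step ends.
2. If $w$ is weak, let $h_t$ be the sign of $\sum_k\nu_kg_{w,k}$, with ties resolved as $1$. Give $\pi$ an artificial random sign with mean $h_t\Delta_w$. This uses no sample.
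3. Independently, with probability $aZ_t\Delta_w^2$, perform an *audit*: attempt $\lceil1/\Delta_w\rceil$ confirmations of $(w,h_t)$, using at most $S$ samples in total.
4. If an audit is performed and not completed, raise an alarm and halve $\nu_k$ for every $k$ with $g_{w,k}=h_t$.

At the $\bar M$-th alarm, the procedure aborts with an empty list. Until then $Z_t\le\bar M$, so the probability in step 3 is at most one. If there is no abort, the list consists of the $\kappa$ outputs of $\pi$.

**Proposition 2.** *For all $j$ and $q$, the list contains $j$ with probability at least $3/4$. The expected number of samples is $O(BL/\log L)$, with an absolute implied constant.*

The proof is in Section A.3. The weights keep the number of alarms at $O(L)$, and each alarm causes $O(B/\lambda)$ additional samples on average. Meanwhile, wrong predictions make the audit rate grow geometrically. A run therefore differs from a nominal run by at most $\lambda/8$ in relative entropy. It succeeds with probability at least of order $L^{-1/4}$, so $\kappa$ runs suffice.

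Checking the entries of the list with Lemma 2, and taking the cheaper of the two simulations, gives the first part of the next statement. The second part uses a knockout tournament, as in [12].

**Proposition 3.** *There is a search of cost $O(\Pi N_0)$. There is also a search of cost $O(J/\Delta^2)$ that does not use $\pi$. The implied constants are absolute.*

### 4.2 An upper bound

The Search-and-Confirm policy uses a search and, for each candidate $k$, a sequence of $n$ independent tests with costs $c_{k,1},\dots,c_{k,n}\le U$. It proceeds in independent rounds.

In each round, the search produces a candidate $k$, and the tests for $k$ are run in order. The $i$-th test is allowed at most $2^{i+1}U$ samples. If all tests are passed within their allowances, the policy outputs $k$. At the first failure it starts a new round.

**Lemma 4.** *Let the search have cost $H$. Suppose that, for all $j\ne k$ and all $q$, the first $i$ tests for $k$ are passed under $\mathbb P_{j,q}$ with probability at most $e^{-i}$ for each $i\le n$, and all $n$ tests with probability at most $\delta/4$. Then the policy is $\delta$-correct and*
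$$\mathbb E_{j,q}[T]\le\sum_{i=1}^nc_{j,i}+66U+4H .$$

The test costs enter with coefficient one, because the true candidate is unlikely to be abandoned late. This leads to our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every instance and every $\delta\le1/4$, some $\delta$-correct Search-and-Confirm policy satisfies, for all $j$ and $q$,*
$$\mathbb E_{j,q}[T]\le\tau_j\log\frac1\delta+C\min\Big\{\frac J\Delta,\ N(\delta)\Big\}+C\,\Pi\,N_0. \tag{5}$$
*In particular:*

*(i) For a fixed instance and each $j$, this policy has $\sup_q\mathbb E_{j,q}[T]=\tau_j\log(1/\delta)+O(1)$ as $\delta\to0$. No $\delta$-correct policy improves on this by more than $O(1)$.*

*(ii) For every instance and every $\delta\le1/4$, this policy has $\sup_{j,q}\mathbb E_{j,q}[T]\le(2C+3)\,\Pi\,N(\delta)$.*

The proof is in Section A.5. The policy uses near-optimal nominal policies as subroutines. The following variant needs only the linear programs (3) and the tournament.

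**Corollary 1.** *There is an explicit $\delta$-correct policy with*
$$\mathbb E_{j,q}[T]\le\tau_j\log\frac1\delta+C'\frac J{\Delta^2}$$
*for all $j$ and $q$, where $C'$ is an absolute constant.*

## 5 Tightness and comparisons

### 5.1 The effect of the slack

By Theorem 1(i), the nominal system is the worst case up to a bounded term as $\delta\to0$. One might expect it to be the worst case for every $\delta$, since slack makes each answer more accurate. This fails, and the largest possible loss has exactly the order $\Pi$.

**Theorem 2.** *There are absolute constants $c,C''>0$ such that, for all $J\ge2$ and $\Delta\in(0,1)$,*
$$c\,\Pi(J,\Delta)\le\sup\frac{N^{\rm lim}(\delta)}{N(\delta)}\le C''\,\Pi(J,\Delta).$$
*The supremum is over $\delta\le1/4$ and over instances with at most $J$ hypotheses and $\Delta_w\ge\Delta$ for all $w$. The lower bound already holds at $\delta=1/4$.*

The proof is in Section A.6; we describe the idea here. In the hard instance, one sample from each of many low-quality actions forms a *key*. In the nominal system, this key points to high-quality actions that quickly reveal the hypothesis. A valid key must correlate with the true labels in a prescribed way. Doubling the bias on a hidden part of the actions cancels that correlation to first order, and restoring it takes many more samples.

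The proof uses a single matrix $q$. The lower bound therefore persists even if the slack is disclosed to the decision maker.

### 5.2 Comparison to existing algorithms

**IBAG.** For fixed qualities, the coefficient $K_1^u$ produced by the proof in [1] grows polynomially with $J$, whatever the principal sets are. Our coefficient $\tau_j$ is the smallest possible. For example, suppose all actions have the same quality and every singleton is a principal set. Then $\tau_j=1/(\Delta_w\ell_w)$ for every $J$.

**Tracking policies.** The policy of [7] is first-order optimal at each parameter value satisfying its assumptions. In this respect it is stronger than (5), which is a worst-case bound over the slack. On the other hand, (5) has a bounded remainder, and Theorem 1(ii) is uniform over instances and confidence levels.

**Repetition.** For known laws and average cost, [11, Theorem 2] gives the factor $O(s^{-1}\log(J/\delta)\log J)$. Here $s$ is the least nonzero divergence, which is of order $\Delta^2$ for small $\Delta$. Our factor is at most $O(1/\Delta)$, tolerates unknown slack, and concerns the worst-case cost. Their algorithm runs in polynomial time, whereas we make no claim about the time needed to find a near-optimal nominal policy.

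## 6 Discussion and conclusion

In the worst case over the slack, limited information costs only a bounded number of extra samples as $\delta\to0$ on a fixed instance. Uniformly over instances and confidence levels, it costs a factor $\Theta(\min\{1/\Delta,\log J/\log\log J\})$. One policy attains both guarantees.

Our absolute constants are large and have not been optimized. The hard instance uses two quality levels and very many actions, so the factor may be smaller when all qualities are equal or the actions are few. Finally, Lemma 3 needs the accuracies to be constant in time, as they are in [1]. Accuracies that change during the experiment are left open.

# Supplementary material

## A Extended proofs

### A.1 Additional notation

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its binary version. Two random signs with means $\Delta_w$ and $-\Delta_w$ have relative entropy $\Delta_w\ell_w$. All implied constants below are absolute.

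Every call to a subroutine uses fresh samples. Hence, if each call has conditional mean length at most $c$, the total mean length is at most $c$ times the expected number of calls.

### A.2 Proof of Proposition 1

We may assume $\mathbb E_j[T]<\infty$. Let $n_w$ be the expected number of samples of $w$ under $\mathbb P_j$. The chain rule and data processing for the stopped transcript [24, Lemma 1] give, for $k\ne j$,
$$\sum_{w\in\mathcal W_{j,k}}n_w\Delta_w\ell_w\ge\mathrm{kl}\big(\mathbb P_j\{\hat j=j\},\mathbb P_k\{\hat j=j\}\big)\ge d(\delta):=(1-2\delta)\log\frac{1-\delta}\delta .$$
So $x_w=n_w\Delta_w/d(\delta)$ is feasible in (3), and $\mathbb E_j[T]\ge\tau_jd(\delta)$. For $\delta\le1/4$,
$$d(\delta)\ge\log\frac1\delta-2\delta\log\frac1\delta-\log\frac43\ge\log\frac1\delta-1,\qquad d(\delta)\ge\frac12\log\frac3{4\delta}\ge\frac13\log\frac1\delta .$$
Also $d(1/4)>1/2$. These prove the first three claims.

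The event $\{T=0\}$, and the output on it, have the same law under all hypotheses. Hence
$$\tfrac12\le\mathbb P_j\{\hat j=j\}-\mathbb P_k\{\hat j=j\}\le\mathbb P_j\{T\ge1\},$$
and $N_0\ge1/2$. $\square$

### A.3 Proof of Proposition 2

Fix $j$ and $q$. For the analysis only, continue the process after an abort. In the continuation, every remaining request receives a nominal answer for $j$, with no samples, audits or alarms. Let $M\le\bar M$ be the total number of alarms.

Let $\mathcal F_t$ be the history up to and including the request $w_t$. Let $e_t=1$ if there has been no abort before step $t$, the action $w_t$ is weak, and $h_t\ne g_{w_t,j}$. Otherwise let $e_t=0$. Both $e_t$ and $Z_t$ are $\mathcal F_t$-measurable.

*Step 1: elementary bounds.* For fixed internal randomness, $\pi$ has at most $2^B$ possible outputs. Summing its success probabilities over the hypotheses gives $J/2\le2^B$. Since $B\ge4$, it follows that $L\le2B$, and so $\gamma\le1$.

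We also have $1\le\lambda\le L^{3/4}/2$, $\kappa\le10L^{1/4}$ and $1+\bar M\le105L$. Therefore
$$\kappa\lambda\le5L,\qquad\log(1+\bar M)\le6\lambda,\qquad S\le13a/\gamma. \tag{6}$$
Since $\sum_{i\ge1}e^{-\gamma i}\le1/\gamma$, definition (4) gives
$$\sum_{t\le\kappa B}Z_t\le\kappa B+M/\gamma. \tag{7}$$

By Lemma 1, an audit of a correct label has mean length at most $2/\Delta_w^2$, even without the limit $S$. By Markov's inequality, it raises an alarm with probability at most $2/(S\Delta_w^2)$. An audit of a wrong label is completed with probability at most $e^{-\ell_w/\Delta_w}\le e^{-2}$, so it raises an alarm with probability at least $1/2$.

*Step 2: the number of alarms.* Let $F$ count the alarms raised on correct labels. Each alarm multiplies the total weight by at most $3/4$, and the final weight of $j$ is $2^{-F}$. Thus $2^{-F}\le J(3/4)^M$, which gives $M\le4L+3F$.

Given $\mathcal F_t$, an alarm on a correct label has probability at most $2aZ_t/S\le\gamma Z_t/6$. By (7),
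$$\mathbb E[F]\le\frac{\kappa\lambda+\mathbb E[M]}6 .$$
Combining the two inequalities and using (6),
$$\mathbb E[M]\le8L+\kappa\lambda\le13L. \tag{8}$$
The abort probability is therefore at most $13L/\bar M\le1/8$.

*Step 3: the number of samples.* There are three contributions to the expected number of samples.

- Audits of correct labels use at most $2a\,\mathbb E\sum_tZ_t$.
- The expected number of audits of wrong labels is at most $2\mathbb E[M]$, and each uses at most $S$ samples.
- Each strong request uses at most $400\sqrt{a\bar M}$.

By (6)–(8), the total is at most
$$2a\Big(\kappa B+\frac{13L}\gamma\Big)+26LS+400\,\kappa B\sqrt{a\bar M}=O\Big(\frac{BL}\lambda+BL^{3/4}\Big)=O\Big(\frac{BL}\lambda\Big).$$

*Step 4: a pathwise bound for each run.* From (4),
$$Z_{t+1}=1+e^{-\gamma}(Z_t-1+\xi_t)\ge e^{-\gamma}(Z_t+\xi_t).$$
Since $Z_t\ge1$ and $\log(1+x)\ge x/2$ on $[0,1]$,
$$\log Z_{t+1}-\log Z_t\ge-\gamma+\frac{\xi_t}{2Z_t}.$$
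Sum this over the set $I$ of the $B$ steps of one run, and use $1\le Z_t\le1+\bar M$. On every path,
$$\sum_{t\in I}\frac{\xi_t}{Z_t}\le2\big(\gamma B+\log(1+\bar M)\big)\le14\lambda. \tag{9}$$

*Step 5: the success probability of a run.* Condition on the history before the run. Let $Q$ be the conditional law of its record, which consists of the requests, the answers given to $\pi$, the audits and the output. The samples used inside Lemma 3 are omitted, since they matter only through the returned sign.

Let $P$ be the law of the same record when every answer given to $\pi$ has conditional mean $g_{w_t,j}\Delta_{w_t}$. All other rules are unchanged, and audits still sample the real system. Under $P$, the run of $\pi$ is nominal. So the event $A$ that it outputs $j$ has $P(A)\ge1/2$.

The transition laws of $P$ and $Q$ differ only in the artificial answers at steps with $e_t=1$. Weak actions have $\Delta_w\le1/2$, and hence $\ell_w\le3\Delta_w$. By the chain rule,
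$$\mathrm{KL}(P\|Q)\le3\,\mathbb E_P\sum_{t\in I}e_t\Delta_{w_t}^2 .$$
The audit bounds of Step 1 hold under $P$ as well, so
$$\mathbb E_P\Big[\frac{\xi_t}{Z_t}\,\Big|\,\mathcal F_t\Big]\ge\frac a2\,e_t\Delta_{w_t}^2 .$$
With (9), this yields $\mathrm{KL}(P\|Q)\le84\lambda/a\le\lambda/8$. By data processing,
$$\mathrm{KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2 .$$
Hence $Q(A)\ge L^{-1/4}/4$.

This holds for every history before the run. All $\kappa$ runs of the continued process therefore miss $j$ with probability at most $\exp(-\kappa L^{-1/4}/4)\le e^{-9/4}<1/8$. Adding the abort probability, the real list misses $j$ with probability at most $1/4$. $\square$

### A.4 Proof of Proposition 3

Exact simulation gives a search of cost $400B/\Delta=O(N_0/\Delta)$.

For the other term of (1), generate the list of Proposition 2 and put $s=\lceil\log_4(16\kappa)\rceil$. For each entry in turn, run $s$ independent copies of its test from Lemma 2 with $\delta=1/4$. Allow $352sN_0$ samples per entry. Return the first entry that passes all its tests, or an arbitrary hypothesis if none does.

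By Markov's inequality, a true entry fails with probability at most $1/16$. Some false entry passes with probability at most $\kappa4^{-s}\le1/16$. So the success probability is at least $\frac34\cdot\frac78>\frac12$. The selection uses $O(s\kappa N_0)=O(N_0L/\lambda)$ samples, and so the whole search costs $O(N_0L/\lambda)$. The cheaper of the two searches has cost $O(\Pi N_0)$.

For the second claim, run a knockout tournament. In stage $i\ge1$, pair the surviving hypotheses, with a bye if their number is odd. Decide each pair by the majority of $\lceil2(i+1)/\Delta^2\rceil$ samples of an action that separates it.

By Hoeffding's inequality, the true hypothesis is eliminated with probability at most $\sum_{i\ge1}e^{-(i+1)}<1/2$. Stage $i$ has at most $J/2^{i-1}$ pairs, so the total number of samples is $O(J/\Delta^2)$. $\square$

### A.5 Proof of Theorem 1 and Corollary 1

We apply Lemma 4 to two families of tests.

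*Tests from the linear program.* The program (3) for $k$ has $J-1$ constraints besides nonnegativity. It therefore has an optimal solution $x^k$ with at most $J-1$ nonzero coordinates. Put $n=\lceil\log(4/\delta)\rceil$, and let the $i$-th test for $k$ use
$$m_w=\lceil ix^k_w\rceil-\lceil(i-1)x^k_w\rceil .$$
By (2), under $j\ne k$ the first $i$ tests are passed with probability at most
$$\exp\Big(-\sum_{w\in\mathcal W_{j,k}}\ell_w\lceil ix_w^k\rceil\Big)\le e^{-i},$$
and $e^{-n}\le\delta/4$. Each test costs at most $U=\tau+J/\Delta$. Since $n\le\log(1/\delta)+3$,
$$\sum_ic_{j,i}\le n\tau_j+\frac J\Delta\le\tau_j\log\frac1\delta+3U .$$
Lemma 4 gives
$$\mathbb E_{j,q}[T]\le\tau_j\log\frac1\delta+69\Big(\tau+\frac J\Delta\Big)+4H. \tag{10}$$

*Tests from a nominal policy.* Take $n=2$ independent copies of the test of Lemma 2, and $U=22N(\delta)$. The hypotheses of Lemma 4 hold because $\delta\le e^{-1}$ and $\delta^2\le\min\{e^{-2},\delta/4\}$. Therefore
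$$\mathbb E_{j,q}[T]\le68\cdot22\,N(\delta)+4H. \tag{11}$$

Use the first family if $J/\Delta\le N(\delta)$, and the second otherwise. With $H=O(\Pi N_0)$ and $\tau\le2N_0$, this proves (5).

Part (i) follows from Proposition 1, since the last two terms of (5) are bounded in $\delta$. Part (ii) follows from $\tau\log(1/\delta)\le3N(\delta)$, $N_0\le N(\delta)$ and $\Pi\ge1$.

For Corollary 1, use (10) with the tournament. Choosing one separating action for each alternative in (3) shows that $\tau\le J/(2\Delta^2)$, which gives the stated bound. $\square$

### A.6 Proof of Theorem 2

The upper bound follows from Theorem 1(ii) and the monotonicity of $\Pi$. For the lower bound we prove the following statement.

**Proposition 4.** *There are absolute constants $\varepsilon_0\in(0,1/4]$ and $C_1\ge1$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some instance with $J'$ hypotheses and $\Delta_w\in\{\varepsilon,1/2\}$ satisfies*
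$$\log(8J')\le\frac{C_1}\varepsilon\log\frac1\varepsilon,\qquad\frac{N^{\rm lim}(1/4)}{N(1/4)}\ge\frac1{64000\,\varepsilon}.$$

To deduce the theorem, take $\varepsilon=C_1/\Pi(J,\Delta)$. If $\varepsilon>\varepsilon_0$, then $\Pi$ is bounded by an absolute constant, and it suffices that every ratio is at least one. Otherwise $\Delta\le\varepsilon\le1/2$ and $1/\varepsilon\le L$, so
$$\log(8J')\le\Pi\log L\le L=\log(8J).$$
The instance is thus admissible in the supremum, and its ratio is at least $\Pi/(64000\,C_1)$.

*Proof of Proposition 4.* Throughout, $\varepsilon$ is sufficiently small. Set
$$n=\Big\lceil\frac{2048}{\varepsilon^2}\log\frac1\varepsilon\Big\rceil,\qquad\bar T=\Big\lfloor\frac n{4000\,\varepsilon}\Big\rfloor,\qquad\Lambda=16e^{4\varepsilon^2\bar T},\qquad J'=\lceil256\Lambda^2n\bar T\rceil .$$
Then $\log(8J')=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $\bar T\varepsilon^4\le1/16$. We use the following case of Hoeffding's inequality.

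**(H)** A sum of $n$ independent variables in $[-2,2]$ deviates from its mean by at least $n\varepsilon/8$, in a given direction, with probability at most $e^{-n\varepsilon^2/512}\le\varepsilon^4$.

*Step 1: keys.* Let $\mathcal Z=\{-2,-1,1,2\}$, and let $\phi$ be the odd function on $\mathcal Z$ with $\phi(1)=2$ and $\phi(2)=-1$. For uniform $\zeta\in\mathcal Z$,
$$\mathbb E[\phi(\zeta)]=0,\qquad\mathbb E[\zeta\phi(\zeta)]=0,\qquad\mathbb E[\operatorname{sign}(\zeta)\phi(\zeta)]=\tfrac12. \tag{12}$$
A *key* is a vector $y\in\{-1,1\}^n$. It *opens* $z\in\mathcal Z^n$ if $\sum_iy_i\phi(z_i)\ge n\varepsilon/4$. Call $z$ *balanced* if $\sum_i\operatorname{sign}(z_i)\phi(z_i)\ge3n/8$.

*Step 2: the codebook.* Consider sequences $\sigma$ of length $\bar T$ in which each entry is either a key or a pair $(i,v)\in\{1,\dots,n\}\times\{-1,1\}$. There are $(2^n+2n)^{\bar T}\le e^{n\bar T}$ of them. Define
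$$R_\sigma(z)=\prod_{(i,v)\text{ in }\sigma}(1+\varepsilon z_iv),\qquad f_\sigma(z)=R_\sigma(z)\,\mathbf 1\{R_\sigma(z)\le\Lambda,\ \text{no key in }\sigma\text{ opens }z\},$$
where the product counts multiplicities. Let $\bar f_\sigma$ be the average of $f_\sigma$ over $\mathcal Z^n$.

We claim that there are balanced $z^1,\dots,z^{J'}$ with
$$\frac1{J'}\sum_jf_\sigma(z^j)\ge\bar f_\sigma-\frac1{16}\qquad\text{for every }\sigma. \tag{13}$$
Draw the $z^j$ independently and uniformly. Since $0\le f_\sigma\le\Lambda$, Hoeffding's inequality and a union bound show that (13) fails with probability at most
$$e^{n\bar T}e^{-J'/(128\Lambda^2)}\le e^{-n\bar T}.$$
By (12) and Hoeffding's inequality, some $z^j$ is unbalanced with probability at most $J'e^{-n/288}$. Both bounds tend to zero with $\varepsilon$, which proves the claim. Fix such a codebook.

*Step 3: the instance.* The hypotheses are $1,\dots,J'$, and there are two kinds of actions.

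- The *coordinate action* $i\le n$ has $g_{i,j}=\operatorname{sign}(z^j_i)$ and $\Delta_i=\varepsilon$.
- For each key $y$ and each set $A$ of hypotheses, the *keyed action* $(y,A)$ has principal set $\{j\in A:y\text{ opens }z^j\}$ and $\Delta_{(y,A)}=1/2$.

Since $z^j$ is balanced, the key $\operatorname{sign}(z^j)$ opens it. So the action $(\operatorname{sign}(z^j),\{j\})$ separates $j$ from all other hypotheses, and Assumption 2 holds.

*Step 4: the nominal system.* Sample each coordinate action once, obtaining a key $y$. Under $\mathbb P_j$, the sum $\sum_iy_i\phi(z_i^j)$ has mean at least $3n\varepsilon/8$. By (H), $y$ opens $z^j$ with probability at least $1-\varepsilon^4$.

Encode the hypotheses by $d=\lceil\log_2J'\rceil$ bits, and let $A_b$ be the set of those whose $b$-th bit is one. Estimate bit $b$ by the majority of $\lceil8\log(8d)\rceil$ samples of $(y,A_b)$. If $y$ opens $z^j$, all bits are correct with probability at least $7/8$.

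The total error is at most $\varepsilon^4+1/8\le1/4$, and the number of samples is $n+O(d\log d)\le2n$. Hence $N(1/4)\le2n$.

*Step 5: the slack.* Give the keyed actions no slack. Let coordinate action $i$ have mean answer $\varepsilon z_i^j$ under $j$, that is,
$$q_{i,j}=\frac{1+\varepsilon|z_i^j|}2\ge\alpha_i .$$
Suppose that, for this $q$ and every $j$, some policy has error at most $1/4$ and mean sample size at most $\bar T/4$. Truncate or pad it to exactly $\bar T$ steps. Its error is then at most $1/2$ under every $j$. We derive a contradiction.

Run the truncated policy in the following *auxiliary experiment*. A vector $z$ is drawn uniformly from $\mathcal Z^n$. Coordinate action $i$ answers with mean $\varepsilon z_i$, and every keyed action answers with mean $-1/2$.

A transcript $\omega$ consists of the actions, the answers and the output. It determines a sequence $\sigma=\sigma(\omega)$ as in Step 2: record $(i,v)$ when coordinate action $i$ returns $v$, and record the key of each keyed action. Let $P_0$ be the law of $\omega$ when the coordinate answers are replaced by fair signs. Given $z$, the auxiliary probability of $\omega$ is $P_0(\omega)R_\sigma(z)$.

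*Step 6: the auxiliary experiment rarely finds an opening key.* The function $R_\sigma$ is a product over coordinates, so the $z_i$ are independent given $\omega$. Put $\mu_i=\mathbb E[\phi(z_i)\mid\omega]$. Let $b_i$ be the number of samples of action $i$, let $s_i$ be their sum, and put $u_i=\varepsilon(s_i-\varepsilon z_ib_i)$.

We have $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. Hence the log-likelihood of the value $\zeta$ for coordinate $i$ is within $4\varepsilon^2b_i$ of $\varepsilon\zeta s_i$. It can therefore be written as $\zeta u_i+\eta_i(\zeta)$ with $|\eta_i(\zeta)|\le8\varepsilon^2b_i$. Thus $\mu_i=G(u_i,\eta_i)$, where
$$G(u,\eta)=\frac{\sum_\zeta\phi(\zeta)e^{\zeta u+\eta(\zeta)}}{\sum_\zeta e^{\zeta u+\eta(\zeta)}} .$$

The derivative of $t\mapsto G(u,t\eta)$ is a covariance of $\phi$ and $\eta$ under a tilted law on $\mathcal Z$. So
$$|G(u,\eta)-G(u,0)|\le2\max_\zeta|\eta(\zeta)| .$$
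By (12), the function $u\mapsto G(u,0)$ and its derivative vanish at $0$. Its second derivative is $\mathbb E[(\phi-\mathbb E\phi)(\zeta-\mathbb E\zeta)^2]$ under a tilted law, which is at most $16$ in absolute value. Consequently
$$|\mu_i|\le8u_i^2+16\varepsilon^2b_i .$$

Given $z$, the quantity $s_i-\varepsilon z_ib_i$ is the final value of a martingale. Its increments have conditional variance at most one when $i$ is sampled, and are zero otherwise. So $\mathbb E[u_i^2]\le\varepsilon^2\mathbb E[b_i]$. Since $\sum_ib_i\le\bar T$,
$$\mathbb E\sum_i|\mu_i|\le24\varepsilon^2\bar T,\qquad\mathbb P\Big\{\sum_i|\mu_i|>\frac{n\varepsilon}8\Big\}\le\frac{192\,\varepsilon\bar T}n\le\frac1{16}.$$

Condition on a transcript with $\sum_i|\mu_i|\le n\varepsilon/8$. Each key $y$ in it is then fixed, and $\sum_iy_i\phi(z_i)$ has conditional mean at most $n\varepsilon/8$. By (H), $y$ opens $z$ with conditional probability at most $\varepsilon^4$. So the probability that some key in the transcript opens $z$ is at most $1/16+\bar T\varepsilon^4\le1/8$.

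Given $z$ and the past, each factor of $R_\sigma(z)$ has mean $1+\varepsilon^2z_i^2\le e^{4\varepsilon^2}$. By Markov's inequality, $\mathbb P\{R_\sigma(z)>\Lambda\}\le1/16$. Together these bounds give
$$\sum_\omega P_0(\omega)\,\bar f_{\sigma(\omega)}\ge\frac{13}{16}. \tag{14}$$

*Step 7: return to the instance.* Suppose no key in $\omega$ opens $z^j$. Then every keyed action in $\omega$ has mean answer $-1/2$ under $j$, so $\mathbb P_{j,q}\{\omega\}=P_0(\omega)R_\sigma(z^j)$. It follows that $\mathbb P_{j,q}\{\omega\}\ge P_0(\omega)f_\sigma(z^j)$ for every $\omega$.

Each transcript has a single output, and $f_\sigma\le\Lambda$. By (13) and (14),
$$\frac1{J'}\sum_j\mathbb P_{j,q}\{\hat j\ne j\}\ge\sum_\omega P_0(\omega)\Big(\frac1{J'}\sum_jf_{\sigma(\omega)}(z^j)-\frac\Lambda{J'}\Big)\ge\frac{13}{16}-\frac1{16}-\frac1{16}>\frac12 .$$
This contradicts Step 5. Hence $N^{\rm lim}(1/4)\ge\bar T/4$, and the ratio is at least $\bar T/(8n)\ge1/(64000\,\varepsilon)$. $\square$

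## B Proof of the technical lemmas

*Proof of Lemma 1.* Consider a simple random walk that steps up with probability $p$. If $p>1/2$, it reaches $+1$ in mean time $1/(2p-1)$. If $p<1/2$, it reaches $+1$ with probability $p/(1-p)$. Apply these facts with $p=q_{w,j}$ and $p=1-q_{w,j}$, respectively. $\square$

*Proof of Lemma 2.* Take a nominally $\delta$-correct policy with $\max_j\mathbb E_j[T]\le2N(\delta)$. Simulate it offline under $\mathbb P_k$, conditioned on $A=\{\hat j=k\}$. Let $n_w$ be the number of times it uses $w$. Given these counts, draw independent $m_w\sim\mathrm{Binomial}(2n_w,\Delta_w)$. The resulting test has cost
$$2\,\mathbb E_k[T\mid A]\le\frac{4N(\delta)}{1-\delta}\le\frac{16}3N(\delta).$$

Fix $j\ne k$. Since $1-r_w\ge\Delta_w$, we have $\mathbb E[r_w^{m_w}\mid n_w]\le(1-\Delta_w^2)^{2n_w}$. By (2), the test is passed under $\mathbb P_{j,q}$ with probability at most $\mathbb E_k[V\mid A]$, where
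$$V=\prod_{w\in\mathcal W_{j,k}}(1-\Delta_w^2)^{2n_w}.$$

Let $R$ be the likelihood ratio of $\mathbb P_k$ to $\mathbb P_j$ on the simulated transcript. A sample of $w\in\mathcal W_{j,k}$ multiplies $R$ by a factor whose $\mathbb P_k$-mean is
$$\frac{\alpha_w^2}{1-\alpha_w}+\frac{(1-\alpha_w)^2}{\alpha_w}=\frac{1+3\Delta_w^2}{1-\Delta_w^2}\le(1-\Delta_w^2)^{-4}.$$
Other samples leave $R$ and $V$ unchanged. So $RV^2$, computed along the transcript, is a nonnegative supermartingale under $\mathbb P_k$, and $\mathbb E_k[RV^2]\le1$. Also $\mathbb E_k[R^{-1}\mathbf 1_A]=\mathbb P_j(A)\le\delta$.

By the Cauchy–Schwarz inequality, $\mathbb E_k[V\mathbf 1_A]\le\sqrt\delta$. As $\delta\le1/4$,
$$\mathbb E_k[V\mid A]\le\frac{\sqrt\delta}{1-\delta}\le\delta^{1/4}.$$
The sum of four independent copies of $m$ gives the required test, with cost at most $64N(\delta)/3\le22N(\delta)$. $\square$

*Proof of Lemma 3.* We use the following case of [17, Theorem 1]. For each $c>1$, there is a procedure that, given independent $\mathrm{Bernoulli}(x)$ variables with unknown $x\in[0,1/(2c)]$, returns an exact $\mathrm{Bernoulli}(cx)$ variable. It reads at most $19c$ inputs on average.

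Write $g=g_{w,j}$ and $r=r_w$, and put $b=1+\lceil3/(2\Delta_w)\rceil\le3.5/\Delta_w$. A *vote* samples $w$ until the sum of the answers reaches $\pm b$, and returns the sign of that sum. By Lemma 1, a vote has mean length at most $b/\Delta_w$. It differs from $g$ with an unknown probability
$$p\le r^b\le re^{-3}\le r/16 .$$

Two independent votes disagree with probability $2p(1-p)\le r/8$. Applying the cited procedure with $c=4/r$ gives a *coin* with success probability $s=8p(1-p)/r$. One coin uses at most $152/r$ votes on average.

Let $\beta=\sqrt{1-r/2}$. Since $\sum_{i\ge0}\binom{2i}i(x/4)^i=(1-x)^{-1/2}$ for $0\le x<1$, there is a random integer $D$ with
$$\mathbb P\{D=i\}=\beta\binom{2i}i\Big(\frac r8\Big)^i,\qquad\mathbb E[D]=\frac{r/4}{1-r/2}\le\frac r2 .$$
Draw $D$ and toss $D$ independent coins. If all succeed, which includes the case $D=0$, return a fresh vote. Otherwise return a fair sign. The result has mean
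$$g(1-2p)\,\mathbb E[s^D]=\frac{g(1-2p)\,\beta}{\sqrt{1-4p(1-p)}}=g\beta,$$
which does not depend on $p$. The expected number of votes is at most $1+(r/2)(152/r)=77$.

Since $r\le1-\Delta_w^2$, we have $\beta\ge\max\{\Delta_w,1/\sqrt2\}$. Run the construction above with probability $\Delta_w/\beta$, and otherwise return a fair sign. The mean is exactly $g\Delta_w$, and the expected number of samples is at most
$$\sqrt2\,\Delta_w\cdot77\cdot\frac{3.5}{\Delta_w^2}\le\frac{400}{\Delta_w}.\qquad\square$$

*Proof of Lemma 4.* Fix $j$ and $q$. Let $p_i$ be the probability that the $i$-th test for $j$ is passed within its allowance. By Markov's inequality, $p_i\ge1-2^{-i-1}$. Hence
$$\prod_{s=i}^np_s\ge1-2^{-i}. \tag{15}$$
Each round outputs $j$ with probability at least $1/4$, so the expected number of rounds is at most $4$. Each round outputs a wrong hypothesis with probability at most $\delta/4$. The policy is therefore $\delta$-correct, and its searches use at most $4H$ samples on average.

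In a round with a wrong candidate, test $i$ is started with probability at most $e^{-(i-1)}$. The tests of such a round use on average at most
$$\sum_{i\ge1}2^{i+1}Ue^{-(i-1)}=\frac{4U}{1-2/e}\le16U$$
samples. Over all rounds, wrong candidates contribute at most $64U$.

A round with candidate $j$ ends the policy with probability $\prod_sp_s$. So the expected number of such rounds is at most $1/\prod_sp_s$. In each of them, the tests use at most $\sum_ic_{j,i}\prod_{s<i}p_s$ samples on average. By (15), their total contribution is at most
$$\sum_{i=1}^n\frac{c_{j,i}}{\prod_{s\ge i}p_s}\le\sum_{i=1}^nc_{j,i}\big(1+2^{1-i}\big)\le\sum_{i=1}^nc_{j,i}+2U .$$
Adding the three contributions proves the lemma. $\square$
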